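# A Complexity Dichotomy for Input Admittance Design with Decoupled Loads

Claude

*Autonomous unpublished manuscript*

**Abstract—** A circuit or an antenna is often tuned by terminating each control port with a separate load. This paper considers a strictly passive reciprocal network at one frequency, with specifications on its input admittance only. For every compact set of available passive loads, it determines whether the design problem is tractable. The criterion is geometric: on the Smith chart, the load set must contain the boundary of its convex hull, and this hull must be an intersection of disks lying in the chart. If the criterion holds, a contraction globally optimizes every linear objective, however the ports are coupled. Feasibility is then decidable in polynomial time for any fixed accuracy and loss margin. If the criterion fails, feasibility is NP-hard even for some fixed accuracy and loss margin. For unrestricted lossless loads, the attainable admittances form a disk with at most one disk removed, and both disks are given in closed form.

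## I. INTRODUCTION

Reconfigurable antennas, impedance tuners and programmable surfaces all consist of a fixed multi-port network terminated by adjustable loads. Each load changes the signals reaching the others, so the response depends on the loads in a highly nonlinear way.

Lavaei, Babakhani, Hajimiri and Doyle [1] compared three types of termination. Ideal switches give an NP-complete problem. A fully connected passive network gives a convex problem, but is costly to build. Decoupled passive loads are easy to build, but were handled only through a rank minimization. The authors of [1] also reported an unexplained observation: their heuristic for decoupled loads worked flawlessly when only the input admittance was constrained, and less well when output voltages were constrained.

Later work has largely retained this trade-off. For coupled ports, global optima are known when the loads may be interconnected [2], and the number of interconnections can be reduced [3]. Decoupled loads are treated by local iterations [4] or by semidefinite and dual bounds that need not be attained [5], [6].

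The exact results closest to this paper are older. Youla [7] proved that a reciprocal network is stable under all decoupled passive terminations precisely when it is strictly passive. A related fact is that the structured singular value of a complex symmetric matrix, for diagonal complex uncertainty, equals its norm [8]. Harrington and Mautz [9] showed that any real port current can be resonated by decoupled reactances. The case of unrestricted passive loads, Theorem 4(i) below, is essentially a consequence of [7]. These works do not describe the attainable admittances when the loads must be lossless or otherwise restricted.

Motivated by the observation in [1], this paper allows an arbitrary compact set of passive loads and classifies the input admittance problem for strictly passive reciprocal networks. The dividing property is a form of the horocyclic convexity of hyperbolic geometry [10]. Unrestricted reactances are on the tractable side, although they form a non-convex set. Switches, limited-range varactors and even some strictly convex load sets are on the hard side. The restriction to the input admittance matters, since a single output voltage makes the problem NP-hard for unrestricted passive loads (Remark 1).

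Section II formulates the problem. Section III states and proves the results, and Section IV works through an example.

## II. MOTIVATION AND PROBLEM FORMULATION

Consider a network with an input port $0$ and controlled ports $1,\dots,n$. Its admittance matrix at the design frequency is

$$Y_s=\begin{bmatrix}W_{00}&w^T\\ w&W\end{bmatrix},\qquad Y_s=Y_s^T,\quad \operatorname{Re}Y_s\succ0 .$$

Open-circuited output ports, such as those in [1], can be eliminated without affecting these properties. Port $j$ is terminated by a passive admittance $Y_j$, possibly a short circuit. Its reflection coefficient $\delta_j=(1-Y_j)/(1+Y_j)$ lies in the closed unit disk $\mathbb D$, the Smith chart.

Apply a unit voltage at port $0$. If $v$ is the vector of controlled voltages, the controlled currents are $Wv+w$. Introduce the waves $x=(v+Wv+w)/2$ and $u=(v-Wv-w)/2$, and set

$$S=(I+W)^{-1}(I-W),\qquad b=-(I+W)^{-1}w,\qquad \Delta=\operatorname{diag}(\delta).$$

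The circuit equations become

$$u=b+Sx,\qquad x=\Delta u, \tag{1}$$

and the input admittance is $y_{\rm in}=W_{00}+w^Tb-2f(\delta)$, where

$$f(\delta)=b^Tx=b^T\Delta(I-S\Delta)^{-1}b. \tag{2}$$

Here $S=S^T$ and $\rho:=\|S\|<1$. Conversely, every such pair $(S,b)$ comes from a strictly passive reciprocal network if $W_{00}$ is taken large enough. Write $Q=1/(1-\rho)$ for the inverse of the loss margin. After rescaling $y_{\rm in}$, assume $\|b\|\le1$, so that $\|u\|\le Q$ and $|f|\le Q$.

Let $(x,u)$ and $(x',u')$ correspond to loads $\delta$ and $\delta'$. The symmetry of $S$ gives the reciprocity identity

$$f(\delta')-f(\delta)=\sum_j(x_j'u_j-x_ju_j')=\sum_j(\delta_j'-\delta_j)u_ju_j'. \tag{3}$$

Hence

$$|f(\delta')-f(\delta)|\le Q^2\max_j|\delta_j'-\delta_j|. \tag{4}$$

The hardware at port $j$ is described by a nonempty compact set $\Omega_j\subset\mathbb D$. Let $\mathcal A=f(\Omega_1\times\dots\times\Omega_n)$ be the attainable set. Tolerances on $\operatorname{Re}y_{\rm in}$ and $\operatorname{Im}y_{\rm in}$, as in [1], confine $f$ to a closed rectangle.

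**Problem 1:** Given $S$, $b$, a rectangle $\mathcal T$ and an accuracy $\varepsilon>0$, answer yes if $\mathcal A$ meets $\mathcal T$, and no if $\operatorname{dist}(\mathcal A,\mathcal T)>\varepsilon$. Either answer is allowed otherwise.

**Problem 2:** Given $\theta$, find admissible loads that maximize $\operatorname{Re}(e^{-i\theta}f)$ to within $\varepsilon$.

Throughout, $\mathcal T^\gamma$ denotes the closed $\gamma$-neighborhood of $\mathcal T$.

## III. MAIN RESULTS

### A. The dichotomy

**Definition 1:** A nonempty set $K$ is *horoconvex* if it is an intersection of closed disks contained in $\mathbb D$, radius zero being allowed. A compact set $\Omega$ has a *horoconvex outline* if $\partial K\subset\Omega\subset K$ for some horoconvex $K$. In that case $K=\operatorname{conv}\Omega$.

The following sets have a horoconvex outline:

- The chart itself, representing all passive loads.
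- Any circle in the chart. This includes an unrestricted reactance, with or without a fixed series resistance.
- Any nonempty intersection of disks in the chart, or its boundary.

The following sets do not:

- A finite set with at least two points, such as the states of a switch.
- A nondegenerate proper arc, segment or polygon. A varactor with limited range gives an arc.
- A lens bounded by two arcs of radius greater than $1$, although it is strictly convex.

**Theorem 1:** Fix a nonempty compact set $\Omega\subset\mathbb D$, and let $\Omega_j=\Omega$ for all $j$. Consider Problem 1 with rational data.

i) If $\Omega$ has a horoconvex outline, then for every fixed $\varepsilon>0$ and $Q_0$, the problem restricted to $Q\le Q_0$ is solvable in polynomial time.

ii) Otherwise, there are $\varepsilon>0$ and $Q_0$, depending only on $\Omega$, for which this restricted problem is NP-hard. Problem 2 is then NP-hard as well.

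Part (i) is proved in Subsections B and C, with stronger bounds for Problem 2 and for connected load sets. Part (ii) is proved in Subsection D. Both parts use the following lemma, in which $m_a(\delta)=\delta/(1-a\delta)$.

**Lemma 1:** For a nonempty compact set $\Omega\subset\mathbb D$ with convex hull $K$, the following statements are equivalent:

i) $\Omega$ has a horoconvex outline.

ii) Whenever $|a|<1$ and $|\lambda|=1$, the function $\operatorname{Re}(\lambda m_a)$ has a unique maximizer on $\Omega$.

iii) $\partial K\subset\Omega$, and for each $\nu$ with $|\nu|=1$ there is a disk, with center $c$ and radius $r$, that contains $K$ and satisfies $|c|+r\le1$ and $c+r\nu\in K$.

*Proof:* See the appendix. ∎

Statement (ii) says that every network with *one* controlled port and $b\neq0$ has a unique optimal load in every direction. The next subsection shows that this one-port property suffices for any number of coupled ports.

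### B. Convex circuit optimization

Let $K$ be horoconvex. For $u\ne0$, let $\delta_K(u)\in\partial K$ be the unique maximizer of $\operatorname{Re}(\delta u^2)$ over $K$. Let $\delta_K(0)$ be any point of $\partial K$, and define

$$N_K(u)=\delta_K(u)\,u .$$

**Lemma 2:** Let $x_*=N_K(u_*)$, and let $x=\delta u$ with $\delta\in K$. Then

$$2\operatorname{Re}(x_*u-xu_*)\ \ge\ |x-x_*|^2-|u-u_*|^2 . \tag{5}$$

Moreover, $|N_K(u)-N_K(u_*)|\le|u-u_*|$ for all $u$ and $u_*$.

*Proof:* If $u_*=0$ or $K$ is a point, the left side of (5) vanishes and the right side is nonpositive. Otherwise, apply Lemma 1(iii) with $\nu=\bar u_*/u_*$. It gives $r>0$ and

$$x_*=cu_*+r\bar u_*,\qquad |x-cu|\le r|u|.$$

Put $e=u-u_*$, $\xi=x-x_*$ and $g=\xi-ce$. Then

$$x_*u-xu_*=r\bar u_*e-gu_*,\qquad |r\bar u_*+g|^2\le r^2|u_*+e|^2 .$$

Expanding the inequality yields

$$2\operatorname{Re}(x_*u-xu_*)\ge |g|^2/r-r|e|^2 .$$

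Since $|c|\le1-r$, one has $|\xi|\le r(|g|/r)+(1-r)|e|$. Convexity of the square gives $|\xi|^2\le|g|^2/r+(1-r)|e|^2$, and (5) follows.

For the last assertion, take $x=N_K(u)$ and add (5) to the same inequality with the two pairs exchanged. The left sides cancel. ∎

Thus the optimal load, viewed as a nonlinear element, is incrementally passive.

For the rest of this subsection and the next, assume that each $\Omega_j$ has a horoconvex outline. Write $K_j=\operatorname{conv}\Omega_j$ and $\Gamma_j=\partial K_j$. Fix $p_j\in K_j$ and define

$$K_j(t)=(1-t)p_j+tK_j,\qquad 0\le t\le1.$$

These sets are horoconvex, because shrinking toward $p_j$ maps a disk in $\mathbb D$ to a disk in $\mathbb D$. Let $N_t$ act on coordinate $j$ by

$$N_{K_j(t)}(u_j)=(1-t)p_ju_j+tN_{K_j}(u_j).$$

Consider the iteration

$$u^{k+1}=e^{-i\theta/2}b+SN_t(u^k),\qquad u^0=0. \tag{6}$$

It resembles the power method for the structured singular value [11], which in general provides only a bound. By Lemma 2, however, (6) is a contraction with ratio $\rho$. Denote its fixed point by $u_*$, and put

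$$\Phi(t,\theta)=e^{i\theta/2}\,b^TN_t(u_*).$$

**Theorem 2:** Assume that each $\Omega_j$ has a horoconvex outline.

i) $\Phi(t,\theta)$ is the unique maximizer of $\operatorname{Re}(e^{-i\theta}\zeta)$ over $\zeta\in f(\prod_jK_j(t))$. The loads $\delta_j^k=\delta_{K_j(t)}(u_j^k)$ satisfy

$$|f(\delta^k)-\Phi(t,\theta)|\le2Q\rho^k .$$

For $t=1$, they belong to $\Gamma_j\subset\Omega_j$. Hence $\lceil Q\log(2Q/\varepsilon)\rceil$ iterations solve Problem 2.

ii) The set $f(\prod_jK_j)$ is convex, and

$$f\Big(\prod_jK_j\Big)=\operatorname{conv}\mathcal A=\Phi\big([0,1]\times[0,2\pi]\big).$$

Moreover, $|\Phi(t,\theta)-\Phi(t',\theta')|\le4Q^2|t-t'|+Q|\theta-\theta'|$.

*Proof of (i):* Replacing $b$ by $e^{-i\theta/2}b$ multiplies $f$ by $e^{-i\theta}$, so assume $\theta=0$. The pair $(x_*,u_*)$, with $x_*=N_t(u_*)$, solves (1) for the loads $\delta_{K_j(t)}(u_{*j})$. Let $(x,u)$ correspond to any $\delta\in\prod_jK_j(t)$. Sum (5) over the ports, and use (3) and $u-u_*=S(x-x_*)$. This gives

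$$2\operatorname{Re}\big(\Phi-f(\delta)\big)\ \ge\ (1-\rho^2)\|x-x_*\|^2 .$$

Hence $\Phi$ is a global maximizer. Any other maximizing design has $x=x_*$, and therefore the same value of $f$.

Now let $\hat u$ be the wave produced by the loads $\delta^k$. Then

$$\hat u-u^k=(I-S\Delta^k)^{-1}(u^{k+1}-u^k),$$

where $\Delta^k=\operatorname{diag}(\delta^k)$. Thus $\|\hat u-u^k\|\le Q\rho^k$. Also $\|u^k-u_*\|\le Q\rho^k$ and $\Delta^ku^k=N_t(u^k)$. It follows that $\|\Delta^k\hat u-x_*\|\le2Q\rho^k$, which proves the error bound.

*Proof of (ii):* Let $C_t=\operatorname{conv}f(\prod_jK_j(t))$. By (4), the support function of $C_t$ is continuous in $t$, uniformly in the direction. Given $\zeta\in C_1$, take the least $t$ with $\zeta\in C_t$.

If $t=0$, then $C_0$ is a point and $\zeta=\Phi(0,\theta)$. If $t>0$, minimality implies that $\zeta$ is not interior to $C_t$. Then $\zeta$ maximizes some $\operatorname{Re}(e^{-i\theta}\cdot)$ on $C_t$, and uniqueness in (i) gives $\zeta=\Phi(t,\theta)$. In both cases $\zeta\in f(\prod_jK_j)$, so this set equals $C_1$ and is covered by $\Phi$. By (i), it has the same support function as $\mathcal A$.

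Finally, $\|N_t(u)-N_{t'}(u)\|\le2|t-t'|\,\|u\|$. The fixed points for $(t,\theta)$ and $(t',\theta')$ therefore differ by at most $Q|\theta-\theta'|/2+2Q^2|t-t'|$. Substituting into the definition of $\Phi$ gives the Lipschitz bound. ∎

If $\Omega_j=K_j$ for every $j$, the attainable set is thus convex and is covered by two real parameters, regardless of $n$.

### C. Load sets with holes

When $\Omega_j\neq K_j$, the attainable set need not be convex. It will be shown that, for connected load sets, only one port at a time can obstruct a target. The first tool is a standard argument from multidimensional stability theory [12], [13].

**Lemma 3:** Let $q$ be a polynomial that is affine in each variable. If $q$ has a zero in a product of compact planar sets, then it has a zero there with at most one coordinate in the interior of its set.

*Proof:* See the appendix. ∎

Define

$$q(\delta,\zeta)=\det(I-S\Delta)\,\big(f(\delta)-\zeta\big)=-\det\begin{bmatrix}I-S\Delta&b\\ b^T\Delta&\zeta\end{bmatrix}.$$

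This polynomial is affine in each $\delta_j$. For $\delta\in\mathbb D^n$, it vanishes exactly when $f(\delta)=\zeta$.

Suppose that every $\Omega_j$ is connected, and that a nonempty connected set $\mathcal T$ misses $\mathcal A$. Fix $\zeta\in\mathcal T$ and $\delta_k\in\Omega_k$ for $k\ne j$. As a function of $\delta_j$, $q$ has one root on the Riemann sphere, with the root at infinity if the function is constant. The root varies continuously with the fixed data and never lies on $\Gamma_j$. By connectedness, it is either always in $\operatorname{int}K_j$ or always outside $K_j$. In the first case, call port $j$ *dominant*.

**Lemma 4:** Under these assumptions:

i) At most one port is dominant.

ii) If no port other than $j$ is dominant, then $\mathcal T$ misses

$$\mathcal A_j:=f(K_1\times\dots\times\Omega_j\times\dots\times K_n).$$

iii) If no port is dominant, then $\mathcal T$ misses $f(\prod_kK_k)$.

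*Proof:* For (ii), suppose that $q$ has a zero with $\delta_j\in\Omega_j$, $\delta_k\in K_k$ and $\zeta\in\mathcal T$. Apply Lemma 3 to the variables $\delta_k$ with $k\ne j$. If none of the resulting coordinates is interior, then $\zeta\in\mathcal A$. If one is interior, its port is dominant. Both alternatives are excluded. The same argument, applied to all variables, proves (iii).

For (i), suppose that ports 1 and 2 are dominant. Freeze $\zeta\in\mathcal T$ and all other loads at admissible values. Eliminating the frozen ports gives

$$f=f_0+\tilde b^T\tilde\Delta(I-\tilde S\tilde\Delta)^{-1}\tilde b,\qquad\tilde\Delta=\operatorname{diag}(\delta_1,\delta_2).$$

The matrix $\tilde S$ is symmetric, and $\|\tilde S\|\le\rho$ because the frozen loads are passive.

Choose $s_j\in\operatorname{int}K_j$ for $j=1,2$. The map $z=1/(\delta-s_j)$ sends the complement of $\operatorname{int}K_j$ in the sphere to a compact set $\tilde K_j$, whose boundary is the image of $\Gamma_j$. The polynomial

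$$\tilde q(z_1,z_2)=z_1z_2\,q(s_1+1/z_1,\ s_2+1/z_2)$$

is affine in each variable. By dominance, it has no zero in $\tilde K_1\times\tilde K_2$ with a coordinate on the boundary. By Lemma 3, it has no zero in $\tilde K_1\times\tilde K_2$ at all.

This property survives a small change of $\zeta$, so assume $\zeta\ne f_0$. Then $q$ is a nonzero multiple of $\det(I-\tilde\Delta M)$, where

$$M=\tilde S+\tilde b\tilde b^T/(\zeta-f_0).$$

Since $\tilde q(0,0)\neq0$, the matrix $M$ is nonsingular. It agrees with $\tilde S$ on the kernel of $\tilde b^T$, so its smallest singular value $\sigma$ lies in $(0,1)$.

As $M$ is symmetric, Takagi's factorization [14] provides $x\ne0$ with $Mx=\sigma\bar x$. Choose $\delta_j$ of modulus $1/\sigma$ such that $\delta_j\sigma\bar x_j=x_j$. Then $\tilde\Delta Mx=x$, so $q$ vanishes with both $\delta_1$ and $\delta_2$ outside $\mathbb D$. This gives a zero of $\tilde q$ in $\tilde K_1\times\tilde K_2$, a contradiction. ∎

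**Theorem 3:** Assume that each $\Omega_j$ has a horoconvex outline.

i) If every $\Omega_j$ is connected, then a connected set meets $\mathcal A$ if and only if it meets each of $\mathcal A_1,\dots,\mathcal A_n$. Problem 1 is then solvable with a number of arithmetic operations polynomial in $n$, $Q$ and $1/\varepsilon$, given oracles for the maps $\delta_{K_j}$ and for finite nets of the sets $\Omega_j$.

ii) Without any connectedness assumption, for every $\delta^*\in\prod_j\Omega_j$ and $\gamma>0$ there is $\delta\in\prod_j\Omega_j$ with $|f(\delta)-f(\delta^*)|\le\gamma$ and with at most $6Q^3/\gamma$ coordinates $\delta_j\notin\Gamma_j$.

*Proof of (i):* Necessity follows from $\mathcal A\subset\mathcal A_j$, and sufficiency from Lemma 4(i)–(ii).

For the algorithm, note that a single point is horoconvex. Theorem 2 therefore applies when port $j$ is frozen. Let $\delta_j$ range over a net of $\Omega_j$, and let $(t,\theta)$ range over a grid. By (4) and Theorem 2, polynomially many operations in $n$, $Q$ and $1/\gamma$ produce a finite set within Hausdorff distance $\gamma$ of $\mathcal A_j$.

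Answer yes exactly when all $n$ finite sets meet $\mathcal T^\gamma$. If $\mathcal T$ meets $\mathcal A$, the answer is yes. If the answer is yes, the connected set $\mathcal T^{2\gamma}$ meets every $\mathcal A_j$, and hence meets $\mathcal A$. Take $\gamma=\varepsilon/2$.

*Proof of (ii):* Let $u$ be the wave for $\delta^*$. If only load $j$ is changed within $\mathbb D$, the new wave satisfies

$$u'-u=(I-S\Delta')^{-1}S(\Delta'-\Delta^*)u,\qquad \Delta^*=\operatorname{diag}(\delta^*).$$

Thus $|u_j'|\le(1+2Q)|u_j|$. By (3), such a change moves $f$ by at most $6Q|u_j|^2$.

Let $H=\{j:6Q|u_j|^2\ge\gamma\}$. Since $\|u\|\le Q$, this set has at most $6Q^3/\gamma$ elements. Replace $\Omega_j$ and $K_j$ by $\{\delta_j^*\}$ for $j\in H$, and replace $\Omega_j$ by $\Gamma_j$ for $j\notin H$. All load sets are now connected. It suffices to show that their attainable set meets the closed disk $D$ of radius $\gamma$ centered at $f(\delta^*)$.

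Suppose that it does not. By Lemma 4(iii), some port $j$ is dominant for $D$, and necessarily $j\notin H$. By Lemma 4(i)–(ii), its root avoids $\Gamma_j$ even when the other loads range over their convex hulls. By connectedness, the root remains in $\operatorname{int}K_j$ throughout that range.

In particular, one can reach the value $f(\delta^*)+\gamma$ from $\delta^*$ by changing only load $j$ within $K_j$. This forces $j\in H$, a contradiction. ∎

*Proof of Theorem 1(i):* Take a positive rational $\gamma\le\varepsilon/4$. Enumerate all sets of at most $6Q_0^3/\gamma$ ports, and all assignments to these ports from a $\gamma/Q_0^2$-net of $\Omega$. Give every other port the load set $\partial K$. In each case, run the test from Theorem 3(i) with target $\mathcal T^{2\gamma}$ and tolerance $\gamma$. There are polynomially many cases.

If $\mathcal T$ meets $\mathcal A$, some test succeeds by Theorem 3(ii) and (4). If a test succeeds, then $\operatorname{dist}(\mathcal A,\mathcal T)\le4\gamma\le\varepsilon$.

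It remains to remove the oracles. The map $\delta_K(u)$ depends only on the phase of $u$, and it does so continuously by Lemma 2. For any fixed $\gamma'>0$, a finite rational table therefore evaluates $N_K(u)$ with error at most $\gamma'|u|$. The net is another finite table. These errors, together with rounding each entry to within $\gamma'/\sqrt n$, perturb the output of the contraction by $O(Q_0^2\gamma')$. A fixed $\gamma'$ suffices, so the tables are constants of the algorithm and the bit complexity is polynomial. ∎

### D. Hard load sets

The reduction uses the following result [15]. There is a constant $\kappa>0$ such that, given an integer $m$ and a graph with $n$ vertices and degrees at most three, it is NP-hard to distinguish $\mu\ge m$ from $\mu\le m-\kappa n$. Here $\mu$ is the size of a maximum cut, and parallel edges are allowed.

*Proof of Theorem 1(ii):* By Lemma 1, there are $|a|<1$ and $|\lambda|=1$ such that $\operatorname{Re}z$ has more than one maximizer on the compact set $Z=\lambda m_a(\Omega)$. Let $h$ be the maximum. Write the highest and lowest maximizers as $h+i(g\pm\ell)$, with $\ell>0$, and let $R=\max_Z|z|$.

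Given a graph with Laplacian $L$, so that $\|L\|\le6$, define

$$S=aI-\tau\lambda L,\qquad b=\sqrt{\lambda/n}\;\mathbf 1 .$$

The constant $\tau>0$ will be chosen independently of the graph. Require $6\tau\le(1-|a|)/2$, which bounds $Q$, and $6\tau R\le1/2$.

Put $z_j=\lambda m_a(\delta_j)$. Solving (1) gives $f=n^{-1}\mathbf 1^T(I+\tau\operatorname{diag}(z)L)^{-1}z$. Expanding the inverse yields

$$\Big|f-\frac1n\sum_jz_j+\frac\tau n\sum_{\text{edges }jk}(z_j-z_k)^2\Big|\le72R^3\tau^2. \tag{7}$$

Assigning $h+i(g\pm\ell)$ to the two sides of a maximum cut shows that

$$\max\operatorname{Re}f\ \ge\ h+4\tau\ell^2\mu/n-72R^3\tau^2. \tag{8}$$

For the opposite bound, fix $\gamma>0$. By compactness, there is $c>0$ such that every $z\in Z$ with $\operatorname{Re}z>h-c$ satisfies $|\operatorname{Im}z-g|\le\ell+\gamma$. Require also $12\tau R^2\le c$. Call vertex $j$ *bad* if $\operatorname{Re}z_j\le h-c$.

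A bad vertex loses at least $c/n$ in the linear term of (7). Its incident edges gain at most $12\tau R^2/n$, which does not exceed this loss. For the remaining edges, use

$$-\operatorname{Re}(z_j-z_k)^2\le(\operatorname{Im}z_j-\operatorname{Im}z_k)^2 .$$

The sum of the right sides is convex in the imaginary parts, so it is maximized at a corner of their box. It is therefore at most $4(\ell+\gamma)^2\mu$. Consequently,

$$\max\operatorname{Re}f\ \le\ h+4\tau(\ell+\gamma)^2\mu/n+72R^3\tau^2. \tag{9}$$

Since $\mu\le3n/2$, one can choose $\gamma$, and then $\tau$, so small that (8) and (9) imply

$$\big|\max\operatorname{Re}f-h-4\tau\ell^2\mu/n\big|\le\varepsilon/2,\qquad\varepsilon:=\tau\ell^2\kappa .$$

Set $h_0=h+4\tau\ell^2m/n-\varepsilon$. If $\mu\ge m$, the maximum is at least $h_0+\varepsilon/2$. If $\mu\le m-\kappa n$, it is at most $h_0-5\varepsilon/2$. Choose $\mathcal T$ with its left edge on $\operatorname{Re}f=h_0$ and its other edges outside the disk $|f|\le Q$. Solving Problem 1 distinguishes the two cases, and so does solving Problem 2 with $\theta=0$.

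Finally, for bounded $Q$, the function $f$ is Lipschitz in $(S,b)$, uniformly in $n$ and $\delta$. The constants of the construction can therefore be replaced by fixed rational approximations, and $1/\sqrt n$ by a rational approximation of fixed relative accuracy. Doing so preserves the gap, the bound $\|b\|\le1$ and a fixed bound on $Q$. ∎

**Remark 1:** An output voltage has the form $c^Tx$ plus a constant, and any $c$ is realizable up to scale by a weakly coupled output port. Maximizing its real part is NP-hard even when $\Omega$ is $\mathbb D$ or $\partial\mathbb D$, as the hardness of the complex structured singular value [16] suggests.

To see this, let $A\succeq0$ be an $m\times m$ Hermitian matrix of trace one. Take

$$S=\tau\begin{bmatrix}0&A^T\\A&0\end{bmatrix},\qquad b=\begin{bmatrix}\mathbf 1\\0\end{bmatrix},\qquad c=\begin{bmatrix}0\\\mathbf 1\end{bmatrix},\qquad \tau=\frac1{2m},$$

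where the normalization of $b$ is immaterial. With the loads split as $(\delta,\delta')$, one obtains $c^Tx=\tau\delta'^TA\delta+O(m\tau^3)$. Thus $\tau^{-1}\max\operatorname{Re}c^Tx$ is within $O(1/m)$ of $\max_{|z_j|=1}z^*Az$, which is at least one. Approximating the latter within any constant factor greater than $\pi/4$ is NP-hard [17].

### E. Passive and lossless loads in closed form

For unrestricted passive or lossless loads, the attainable set can be written down exactly. For a complex symmetric matrix $M$, define

$$p_M(\delta)=\det\big((I+\Delta)M+I-\Delta\big).$$

This polynomial vanishes exactly when some nonzero voltage vector $v$, with currents $Mv$, is compatible with the loads $\delta$.

**Lemma 5:** Let $M$ be any complex symmetric matrix.

i) $p_M$ has no zero in $\mathbb D^n$ if and only if $\operatorname{Re}M\succ0$.

ii) $p_M$ has no zero in $(\partial\mathbb D)^n$ if and only if $\operatorname{Re}(EME)\succ0$ for some diagonal matrix $E$ with diagonal entries in $\{1,i\}$.

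*Proof:* Part (i) is Youla's criterion [7], and a proof is included because its construction is needed. Passive loads force $\operatorname{Re}v^*Mv\le0$, which proves sufficiency. Conversely, let $v$ be a real eigenvector of $\operatorname{Re}M$ with eigenvalue $-s\le0$. The passive loads

$$Y_j=s-i\,\frac{((\operatorname{Im}M)v)_j}{v_j}, \tag{10}$$

with a short circuit whenever $v_j=0$, are compatible with $v$.

For (ii), multiplying row and column $j$ of $M$ by $i$ changes $p_M$ into $-\delta_j\,p_M(\dots,1/\delta_j,\dots)$. This operation preserves the absence of zeros on $(\partial\mathbb D)^n$, so sufficiency follows from (i).

For necessity, let the loads other than $j$ range over $\partial\mathbb D$. By connectedness, the root in $\delta_j$ is always inside the unit circle or always outside it. Set $E_{jj}=i$ in the first case and $E_{jj}=1$ in the second. All corresponding roots of $p_{EME}$ then lie outside $\mathbb D$. By Lemma 3, $p_{EME}$ has no zero in $\mathbb D^n$, and (i) applies. ∎

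Part (ii) is a lossless S-procedure for any number of ports. It says that the equations $\operatorname{Re}(\bar v_j(Mv)_j)=0$, $j=1,\dots,n$, have a nonzero solution unless some signed sum of their left sides is positive definite.

Let $E_0=I$, and obtain $E_j$ from $I$ by replacing its $j$th diagonal entry with $i$. For $j=0,\dots,n$, define

$$R_j=\operatorname{Re}(E_jWE_j),\qquad\alpha_j=(E_jw)^TR_j^{-1}E_jw,$$

$$\beta_j=(E_jw)^*R_j^{-1}E_jw,\qquad c_j=W_{00}-\alpha_j/2 .$$

The proof below shows that each $R_j$ is invertible.

**Theorem 4:** Assume $w\ne0$, and allow short circuits as loads.

i) Decoupled passive loads attain exactly the input admittances in the disk

$$|y-c_0|\le\beta_0/2 .$$

No passive interconnection of the controlled ports attains a point outside this disk. Each $y\ne W_{00}$ in the disk is attained by (10), with $M=W-ww^T/(W_{00}-y)$.

ii) At most one of $\beta_1,\dots,\beta_n$ is negative. If none is negative, decoupled lossless loads attain the whole disk. If $\beta_j<0$, they attain exactly

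$$\{\,y:\ |y-c_0|\le\beta_0/2,\quad|y-c_j|\ge-\beta_j/2\,\}.$$

*Proof:* Let $y\ne W_{00}$, $\eta=W_{00}-y$ and $M=W-ww^T/\eta$. If a termination attains $y$, its voltage vector $v$ is nonzero and has currents $Mv$.

Conversely, suppose that a passive termination is compatible with such a pair. Put $v_0=-w^Tv/\eta$. The controlled currents are then $Wv+wv_0$, and the input current is $yv_0$. Since $\operatorname{Re}W\succ0$, the voltage $v_0$ cannot vanish. Hence $y$ is attained.

It follows that Lemma 5 decides attainability. The condition $\operatorname{Re}M\succ0$ also excludes every interconnected passive termination.

Let $E$ have $k$ diagonal entries equal to $i$. The matrix $R=\operatorname{Re}(EWE)$ has a positive definite principal block of size $n-k$ and a negative definite one of size $k$. It is therefore nonsingular, with exactly $k$ negative eigenvalues. Define $\alpha$, $\beta$ and $c$ from $E$ as above, and write $Ew/\sqrt\eta=g+ih$ with $g$ and $h$ real. The two Schur complements of

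$$\begin{bmatrix}R&g&h\\ g^T&1&0\\ h^T&0&-1\end{bmatrix}$$

are

$$R-gg^T+hh^T=\operatorname{Re}(EME),\qquad Z=\operatorname{diag}(1,-1)-[g\ \ h]^TR^{-1}[g\ \ h].$$

By additivity of inertia, $\operatorname{Re}(EME)\succ0$ if and only if $Z$ is nonsingular and has $1-k$ negative eigenvalues. The eigenvalues of $Z$ are

$$\big(-\beta/2\pm|y-c|\big)/|\eta| .$$

For $k=0$, the condition is $|y-c_0|>\beta_0/2$. For $E=E_j$ with $j\ge1$, it is $|y-c_j|<-\beta_j/2$. For $k\ge2$, it cannot hold. This identifies the unattainable points other than $W_{00}$.

The point $W_{00}$ is attained by shorting all ports, and it lies in the outer disk because $|\alpha_0|\le\beta_0$. It cannot lie in one of the excluded open disks, since it would then be isolated in the lossless attainable set. That set is connected, and it is not a single point, by (i) and the maximum principle.

It remains to show that two of the $\beta_j$ cannot both be negative. If $\beta_j,\beta_k<0$, there are targets $y$ and $y'$ with

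$$\operatorname{Re}(E_jM(y)E_j)\succ0,\qquad\operatorname{Re}(E_kM(y')E_k)\succ0 .$$

Passing to the principal submatrices on $\{j,k\}$ gives a network with two controlled ports for which both $\beta_1$ and $\beta_2$ are negative. For two ports, however, $E_2=iJE_1$ with $J=\operatorname{diag}(-1,1)$. Therefore $R_2=-JR_1J$ and $\beta_2=-\beta_1$, a contradiction. ∎

Thus the impedance matching task that [1] treated by a rank heuristic is solved by one real symmetric eigenvalue problem. Theorem 4 accounts for the tractability observed there, although it does not show that the nuclear-norm heuristic itself always succeeds.

## IV. ILLUSTRATIVE EXAMPLE

Consider

$$W_{00}=6,\qquad w=\begin{bmatrix}2\\1\end{bmatrix},\qquad W=\begin{bmatrix}1&i\\i&1\end{bmatrix}.$$

Here $\alpha_0=\beta_0=5$, $\alpha_1=2.5-2i$ and $\beta_1=-1.5$. Passive loads therefore attain the disk $|y-3.5|\le2.5$. Lossless loads attain all of this disk except the points with $|y-(4.75+i)|<0.75$.

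For the target $y=5+i$, one finds

$$M=\begin{bmatrix}-1-2i&-1\\-1&(1-i)/2\end{bmatrix},\qquad\operatorname{Re}(E_1ME_1)=\operatorname{diag}(1,\,1/2)\succ0 .$$

This certifies that no pair of reactances attains the target. On the other hand, $(2,1)^T$ is an eigenvector of $\operatorname{Re}M$ with eigenvalue $-3/2$. Formula (10) gives

$$Y_1=1.5+2i,\qquad Y_2=1.5+0.5i .$$

Direct substitution confirms that $6-w^T(W+\operatorname{diag}(Y_1,Y_2))^{-1}w=5+i$.

## V. CONCLUSIONS

This paper classifies single-frequency input admittance design for strictly passive reciprocal networks with decoupled loads. Unless P = NP, the problem is tractable for every fixed accuracy and loss margin exactly when the load set has a horoconvex outline. For such load sets, a contraction finds the global optimum of any linear objective. For unrestricted lossless loads, the attainable set is an explicit disk or eccentric annulus. The proofs use only the form (2), so they also cover the backscattered field of a loaded reciprocal scatterer. Whether the dependence on $1/\varepsilon$ in Problem 1 can be made polynomial for disconnected load sets with a horoconvex outline is left open.

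## REFERENCES

[1] J. Lavaei, A. Babakhani, A. Hajimiri and J. C. Doyle, "Solving large-scale linear circuit problems via convex optimization," *Proc. 48th IEEE Conference on Decision and Control*, 2009.

[2] M. Nerini, H. Li and B. Clerckx, "Global optimal closed-form solutions for intelligent surfaces with mutual coupling: Is mutual coupling detrimental or beneficial?" arXiv:2411.04949, 2024.

[3] Z. Wu, M. Nerini and B. Clerckx, "Beyond-diagonal RIS architecture design and optimization under physics-consistent models," arXiv:2510.12366, 2025.

[4] X. Qian and M. Di Renzo, "Mutual coupling and unit cell aware optimization for reconfigurable intelligent surfaces," arXiv:2011.14373, 2020.

[5] Z. Kuang and O. D. Miller, "Computational bounds to light–matter interactions via local conservation laws," *Physical Review Letters*, vol. 125, 263607, 2020.

[6] P. del Hougne, "Electromagnetic bounds on realizing targeted MIMO transfer functions in real-world systems with wave-domain programmability," arXiv:2602.14152, 2026.

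[7] D. C. Youla, "A stability characterization of the reciprocal linear passive N-port," *Proceedings of the IRE*, vol. 47, 1959.

[8] S. Yamamoto and H. Kimura, "On structured singular values of reciprocal matrices," *Proc. American Control Conference*, 1995.

[9] R. F. Harrington and J. R. Mautz, "Control of radar scattering by reactive loading," *IEEE Transactions on Antennas and Propagation*, vol. 20, 1972.

[10] L. A. Santaló, "Horocycles and convex sets in hyperbolic plane," *Archiv der Mathematik*, vol. 18, 1967.

[11] A. Packard and J. C. Doyle, "The complex structured singular value," *Automatica*, vol. 29, 1993.

[12] M. G. Strintzis, "Tests of stability of multidimensional filters," *IEEE Transactions on Circuits and Systems*, vol. 24, 1977.

[13] J. C. Doyle, "Analysis of feedback systems with structured uncertainties," *IEE Proceedings D*, vol. 129, 1982.

[14] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

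[15] P. Berman and M. Karpinski, "On some tighter inapproximability results," *Proc. ICALP*, 1999.

[16] O. Toker and H. Özbay, "On the complexity of purely complex μ computation and related problems in multidimensional systems," *IEEE Transactions on Automatic Control*, vol. 43, 1998.

[17] J. Briët, O. Regev and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," *Theory of Computing*, vol. 13, 2017.

## APPENDIX

*Proof of Lemma 1:*

**(i) implies (ii).** The set $m_a(K)$ is an intersection of disks with uniformly bounded radii. The midpoint of any two distinct points of this set is therefore interior to it. Hence $\operatorname{Re}(\lambda z)$ has a unique maximizer on $m_a(K)$. This maximizer lies in $m_a(\partial K)\subset m_a(\Omega)$.

**(ii) implies (iii).** Let $K_a=\operatorname{conv}m_a(\Omega)$. By (ii), every supporting line of $K_a$ touches it at a single point, which belongs to $m_a(\Omega)$. Thus $\partial K_a\subset m_a(\Omega)$. Taking $a=0$ gives $\partial K\subset\Omega$.

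The compact sets $K_a$ and $m_a(K)$ have connected complements, and each contains the boundary of the other. The complement of either set is unbounded and misses the boundary of the other, so it misses that set entirely. Hence $m_a(K)=K_a$, and $m_a(K)$ is convex.

If $K$ is a point, take $r=0$. Otherwise, let $p$ maximize $\operatorname{Re}(\bar\nu\delta)$ on $K$, and let $z\in K\setminus\{p\}$. The preimage of the segment from $m_a(p)$ to $m_a(z)$ is a curve in $K$ starting at $p$. Its initial velocity is

$$\xi=\frac{(z-p)(1-ap)}{1-az},$$

so $\operatorname{Re}(\bar\nu\xi)\le0$. Equivalently, $\operatorname{Re}(\nu/\xi)\le0$. For $a=1/s$ with $|s|>1$, one has $1/\xi=1/(z-p)-1/(s-p)$. Therefore

$$\operatorname{Re}\frac{\nu}{z-p}\ \le\ \inf_{|s|>1}\operatorname{Re}\frac{\nu}{s-p}=:-k .$$

This inequality shows that $k$ is finite. Taking $s$ large in a suitable direction shows that $k>0$.

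The points $z$ satisfying $\operatorname{Re}(\nu/(z-p))\le-k$, together with $p$, form the closed disk of radius $r=1/(2k)$ and center $c=p-r\nu$. This disk contains $K$. By the definition of $k$, its interior contains no point outside $\mathbb D$. Hence $|c|+r\le1$ and $c+r\nu=p\in K$.

**(iii) implies (i).** Each disk in (iii) contains $K$ and lies in the supporting half-plane of $K$ with normal $\nu$. The intersection of these disks is therefore $K$. ∎

*Proof of Lemma 3:* Choose a zero with the fewest interior coordinates, and suppose that $z_1$ and $z_2$ are both interior. Freeze the other variables and write $q=A(z_1)+B(z_1)z_2$.

If $B$ vanishes at the given $z_1$, then so does $A$, and $z_2$ can be moved freely to the boundary of its set. Otherwise, move $z_1$ along a ray avoiding the root of $B$, and keep $z_2=-A(z_1)/B(z_1)$. By compactness, one of the two coordinates reaches the boundary of its set. Stop at the first such time. Either case produces a zero with fewer interior coordinates, which is a contradiction. ∎
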